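\documentclass{llncs}
\usepackage{times}
\usepackage{amsmath,amssymb}
\usepackage{algorithm}
\usepackage[noend]{algorithmic}
\usepackage[utf8]{inputenc}

\begin{document}

\title{\textsc{Fixed-Parameter Algorithms for Rectilinear TSP and Rectilinear Steiner Tree on Horizontal and Vertical Lines}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
Let $P$ be a set of $n$ points and let $k$ be the least number of axis-parallel lines that cover $P$. In the plane, the rectilinear traveling salesman problem and the rectilinear Steiner tree problem are known to be fixed-parameter tractable in the number of covering lines when these lines all have the same direction. We remove this restriction. After sorting, a shortest tour can be found in time $O(28^kn)$ and a shortest Steiner tree in time $2^{O(k)}n$, although the Hanan grid may have treewidth $\Omega(n)$ already for $k=2$. Outside the plane, mixing directions has a cost. In every fixed dimension, a shortest rectilinear tour can be found in time $2^{O(k^2)}n$ after sorting. Unless the Exponential Time Hypothesis fails, no algorithm finds one in time $2^{o(k^2)}n^{O(1)}$ in dimension three.
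\end{abstract}

\section{Introduction}
\label{intro}

Let $P$ be a set of $n$ points, called terminals, with distances measured in the $l_1$ norm. The Rectilinear Traveling Salesman Problem (RTSP) asks for a shortest closed tour through $P$, and the Rectilinear Steiner Tree problem (RST) for a shortest connected network containing $P$. Cambazard and Catusse \cite{CC} solve the two problems in time $O(nh7^h)$ and $O(nh5^h)$ when $P$ lies on $h$ horizontal lines of the plane, or on $h$ vertical lines. We ask what happens when both directions occur together. Our parameter is the least number $k$ of axis-parallel lines covering $P$. In the plane, by K\H{o}nig's theorem, $k$ is also the largest number of terminals no two of which share a coordinate.

We always have $k\le h$, and the gap is unbounded. If $n/2$ terminals are placed on each coordinate axis, then $k=2$, whereas $h$ and the treewidth of the Hanan grid are $\Omega(n)$. Neither the sweep of \cite{CC} nor a treewidth algorithm on this grid gives a polynomial bound.\\

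The contribution of this paper consists of three results.
\begin{enumerate}
\item In the plane, RTSP is solved in time $O(28^kn)$ (Theorem~\ref{thtsp}).
\item In the plane, RST is solved in time $2^{O(k)}n$ (Theorem~\ref{thrst}).
\item In any fixed dimension, RTSP is solved in time $2^{O(k^2)}n$ (Theorem~\ref{thup}). Under the Exponential Time Hypothesis (ETH), the quadratic exponent is necessary in dimension three, even when the lines have only two directions (Theorem~\ref{thlow}).
\end{enumerate}
All algorithms are deterministic. Coordinates are integers, arithmetic takes unit time, and the bounds above omit $O(n\log n)$ for sorting.

The covering lines cut the plane into $O(k^2)$ cells, and some optimal tour crosses each cell in one direction only. Guessing these directions would cost $2^{\Theta(k^2)}$. Instead, we handle all the guesses in one dynamic program whose separator is a staircase. A Steiner tree may cross a cell in both directions. We show that the staircase then needs only $O(k)$ additional bits.\\

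We first review related work on tours. Rote \cite{Rote} solves the Euclidean TSP on $h$ parallel lines in time $n^{O(h)}$, and \c{C}ela, Deineko and Woeginger \cite{CDW} solve it in polynomial time on the two coordinate axes. The algorithm of \cite{CC} extends the order picking algorithm of Ratliff and Rosenthal \cite{RR}. We reuse its states and its count of them. The algorithms for Subset TSP in planar graphs \cite{KM,MPP} apply to the Hanan grid, but their parameter is the number of terminals.

For RST, Aho, Garey and Hwang \cite{AGH} treat terminals on few parallel lines and terminals on the boundary of a rectangle. Richards and Salowe \cite{RS} obtain time $O(s^4n)$ for terminals on the boundary of a rectilinear convex hull with $s$ sides. Brazil, Thomas and Weng \cite{BTW} give a polynomial algorithm for terminals on a suitable fixed family of disjoint curves, and Fomin et al.\ \cite{Fomin} solve the general planar problem in time $2^{O(\sqrt n\log n)}$. We know of no earlier fixed-parameter algorithm in $k$ for either problem.

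Finally, we use the rank based approach of Bodlaender, Cygan, Kratsch and Nederlof \cite{BCKN} to maintain connectivity. Our lower bound borrows an idea of Marx, Pilipczuk and Pilipczuk \cite{MPP}: a gadget of exponential size can carry many bits while adding little to the parameter.

Section~\ref{sectsp} describes the states, transitions, algorithm and complexity for RTSP. Section~\ref{secrst} does the same for RST. Section~\ref{secdim} deals with higher dimensions, and Section~\ref{conc} concludes.

\section{A staircase algorithm for the Rectilinear TSP}
\label{sectsp}

We assume $k\ge2$. Regard each terminal as an edge between its abscissa and its ordinate. A minimum cover by lines is a minimum vertex cover of this bipartite graph, so after sorting it is found by augmenting paths in time $O(kn)$.

Add the four lines supporting the bounding box of $P$, and clip all lines to this box. We call the resulting segments \textbf{rails}; there are at most $k+4$ of them. They meet at \textbf{nodes}, are divided by the nodes into \textbf{sides}, and divide the box into rectangular \textbf{cells}, arranged in rows and columns. No terminal is interior to a cell. The Hanan grid $\Gamma(P)$ consists of the horizontal and vertical lines through the terminals, and it contains the rails. A \textbf{chord} is a segment of $\Gamma(P)$ that crosses the interior of one cell from a side to the opposite side.

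An \textbf{orientation} $\sigma$ declares each cell horizontal or vertical. The vertices of the graph $G_\sigma$ are the vertices of $\Gamma(P)$ on the rails. Its edges are the segments between consecutive vertices of a rail, the horizontal chords of the horizontal cells, and the vertical chords of the vertical cells. As in \cite{RR,CC}, a \textbf{tour subgraph} is a connected multigraph with even degrees that contains $P$. A shortest one uses each edge at most twice.

\begin{lemma}\label{lemorient}
For some orientation $\sigma$, the graph $G_\sigma$ has a tour subgraph whose length is that of an optimal tour of $P$.
\end{lemma}
\begin{proof}
Assign each terminal to a rail containing it. Call an edge of a tour mixed if its ends are assigned to perpendicular rails, and take an optimal tour with as many mixed edges as possible. Draw each mixed edge along its two rails. Draw any other edge $pq$ first along the rail of $p$ and then perpendicularly to $q$. These drawings are shortest paths, and they use only rails and chords.

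Suppose that a cell contains a vertical chord of an edge $pq$ and a horizontal chord of an edge $p'q'$, where the tour visits $p,q,\dots,p',q'$ in this order. Then $p,q$ are assigned to horizontal rails and $p',q'$ to vertical rails. The two chords meet, so
\[
\|p-p'\|_1+\|q-q'\|_1\le\|p-q\|_1+\|p'-q'\|_1 .
\]
Replacing $pq$ and $p'q'$ by $pp'$ and $qq'$ gives an optimal tour with two more mixed edges, a contradiction. The chords used in each cell are therefore parallel. \qed
\end{proof}

A \textbf{bar} of $\sigma$ is a maximal run of vertical cells in a column, or a maximal run of horizontal cells in a row. The bars are rectangles that tile the box. The algorithm will choose them one at a time.

\subsection{States.}

A \textbf{staircase} is a path of sides from the top left node to the bottom right node that moves only right and down. It has at most $k+2$ sides. A \textbf{front} is a staircase $\pi$ on which some sides are \textbf{marked}, so there are at most $4^{k+2}$ fronts. The \textbf{scanned} sides are the marked sides and the sides strictly below or to the left of $\pi$. The \textbf{frontier} is the set of nodes of $\pi$.

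A state describes the edges selected so far, as in \cite{CC}. It says whether each frontier vertex has zero, positive even or odd degree, and it partitions the frontier vertices of positive degree according to their connected components. One further state, \emph{closed}, means that the selected edges form a single component which has left the frontier.

\subsection{Transitions.}
\label{secmoves}

There are three kinds of \textbf{moves} from one front to another.
\begin{description}
\item[(S)] Mark an unmarked side of $\pi$.
\item[(V)] Choose a rectangle $R$ of consecutive cells in one column. Its left boundary must consist of marked sides of $\pi$, and its bottom must be an unmarked side of $\pi$. Reroute $\pi$ along the top and right boundaries of $R$. Mark the top side and leave the right sides unmarked.
\item[(H)] Choose a rectangle $R$ of consecutive cells in one row. Its bottom boundary must consist of marked sides of $\pi$, and its left boundary must be an unmarked side of $\pi$. Reroute $\pi$ in the same way. Mark the right side and leave the top sides unmarked.
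\end{description}
Each move processes a list of edges. Move (S) processes the edges of its side in order, with one current vertex added to the frontier. Move (V) scans all horizontal sides of the cells of $R$ together, from left to right, with one current vertex on each. It advances these vertices by one edge each, processes the vertical chords between them, and repeats until they reach the right boundary. The current vertices replace the nodes of the left boundary in the frontier, except that the top left node is also kept. Move (H) is symmetric. The frontier thus never has more than $k+4$ vertices.

A \textbf{sweep} is a sequence of moves that starts with the left and bottom boundaries of the box, unmarked, and ends with the top and right boundaries, marked. It scans every side once and absorbs every cell once. No edge is processed after one of its ends has left the frontier.

The first part of the next proof is a standard fact on ordering rectangles; compare \cite{GY}.

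\begin{lemma}\label{lemsweep}
For every orientation $\sigma$ there is a sweep whose moves {\rm(V)} and {\rm(H)} absorb exactly the vertical and horizontal bars of $\sigma$. This sweep processes exactly the edges of $G_\sigma$.
\end{lemma}
\begin{proof}
Suppose that the region below a staircase $\pi$ is a union of bars and is not the whole box. We claim that some remaining bar has its left and bottom boundaries on $\pi$. Let $c_1,\dots,c_m$ be the successive nodes where $\pi$ turns from down to right. Each $c_i$ is the bottom left corner of a remaining bar $R_i$. Call $R_i$ tall if its left boundary is not contained in $\pi$, and wide if its bottom boundary is not. Then $R_1$ is not tall and $R_m$ is not wide. If $R_i$ were wide and $R_{i+1}$ tall, both would contain the cell to the upper right of the turn between $c_i$ and $c_{i+1}$. Hence the first $R_i$ that is not wide is not tall either, which proves the claim.

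Absorb the bars in the order given by the claim. Just before a vertical bar, apply (S) to its unmarked left sides. Just before a horizontal bar, apply (S) to its unmarked bottom sides. At the end, apply (S) to all unmarked sides.

It remains to check that the bottom side of a vertical bar is unmarked when the bar is absorbed. It has not been marked by (S), because the cell above it is vertical. It has not been marked by (V), because the bar is maximal. Horizontal bars are symmetric. \qed
\end{proof}

\subsection{Algorithm.}

Algorithm~\ref{algo} keeps one table of states for each front. When a vertex leaves the frontier, its degree must be even, and positive if it is a terminal. A component may lose its last frontier vertex only if there is no other component. The state then becomes \emph{closed}, and no further edge may be selected.

\begin{algorithm}[h]
\small
\begin{algorithmic}[1]
\STATE give the initial front the all-zero state, with value $0$
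\FOR{each front $F$, by increasing number of scanned sides}
  \FOR{each move from $F$ to a front $F'$}
    \STATE $A\leftarrow$ a copy of the table of $F$
    \FOR{each edge $e$ of the move, in order}
      \STATE extend each state of $A$ by zero, one or two copies of $e$
      \STATE update the frontier, discard invalid states, and keep the least value of each state
    \ENDFOR
    \STATE merge $A$ into the table of $F'$, keeping least values
  \ENDFOR
\ENDFOR
\STATE let the vertices of the final front leave the frontier
\RETURN the value of the state \emph{closed}
\end{algorithmic}
\caption{Staircase algorithm for the Rectilinear TSP}
\label{algo}
\end{algorithm}

The possible continuations of a partial solution depend only on its front and its state. In particular, they do not depend on the orientation of the cells already absorbed. The algorithm therefore minimizes over all sweeps and all tour subgraphs of the edges they process. Every such subgraph yields a tour, and by Lemmas~\ref{lemorient} and~\ref{lemsweep} one of them is optimal.

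\subsection{Complexity analysis.}

\begin{theorem}\label{thtsp}
RTSP on $n$ points of the plane covered by $k$ axis-parallel lines can be solved in time $O(28^kn+n\log n)$.
\end{theorem}
\begin{proof}
At every step, the frontier lies on a curve across the box, and the processed edges lie on this curve or on one side of it. The curve is $\pi$, except that during a move (V) or (H) it passes through the current vertices inside $R$. The processed edges form a plane graph, so the partition in a state is non-crossing. Each block also has an even number of vertices of odd degree. By \cite[Section 2.4]{CC}, there are $O((4+\sqrt8)^w)$ such states on $w$ ordered vertices, and here $w\le k+4$.

There are at most $4^{k+2}$ fronts, $O(k)$ moves from each, and $O(kn)$ edges in a move. One state is updated in time $k^{O(1)}$. The bound follows from $4(4+\sqrt8)<28$. \qed
\end{proof}

\section{A staircase algorithm for the Rectilinear Steiner tree}
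\label{secrst}

The exchange in Lemma~\ref{lemorient} does not carry over to trees, since a subtree that branches inside a cell may touch all four sides. We first describe such subtrees. Splitting a Steiner tree at its terminals gives its \emph{full components}.

\begin{theorem}[Hwang \cite{Hwang}; see also \cite{BZ}]\label{thhwang}
There is a shortest rectilinear Steiner tree in which every full component has the following form, up to a symmetry of the square. A horizontal \textbf{spine} runs to the right from a terminal. Vertical \textbf{legs} leave it alternately upwards and downwards and end at terminals (two opposite legs may start at one point). The spine ends either at a terminal or at its last leg. In the second case there may be a \textbf{tail}: a horizontal segment running to the right from an interior point $s$ of the last leg to a terminal $r$.
\end{theorem}

Such a tree lies in $\Gamma(P)$. For a component with a tail, let $t$ be the terminal of its last leg. Among the trees of Theorem~\ref{thhwang}, fix a tree $T$ that minimizes the sum of $\|t-r\|_1$ over all tails. This choice extends the familiar empty rectangle property \cite{BZ} to the boundary of the rectangle.

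\begin{lemma}\label{lemempty}
For every tail of $T$, the rectangle with corners $t,s,r$ has no point of $T$ in its interior, and no terminal on its boundary except at its corners.
\end{lemma}
\begin{proof}
Let $s=(0,0)$, $t=(0,\beta)$ and $r=(\alpha,0)$. An offending point $z=(\xi,\eta)$ has $\xi,\eta>0$. Deleting the interiors of $st$ and $sr$ leaves three subtrees, which contain $s$, $t$ and $r$.

Suppose that $z$ is in the subtree of $s$. Joining $z$ to $t$ and to $r$ costs $\alpha+\beta$ and restores connectivity. The part of the last leg between $s$ and the spine can then be deleted, which contradicts optimality.

Suppose that $z$ is in the subtree of $t$. We could replace $st$ by the vertical segment from $z$ to the tail, so $\eta=\beta$. Hence $z$ is a terminal and $\xi<\alpha$. Slide the last leg to the right until it ends at $z$, lengthening the spine and shortening the tail. Similarly, if $z$ is in the subtree of $r$, then $\xi=\alpha$, the point $z$ is a terminal, and $\eta<\beta$. In that case slide the tail up until it ends at $z$.

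Either slide preserves connectivity and total length. It creates no further intersection, since an overlap or a cycle would give a shorter tree. The result is a tree as in Theorem~\ref{thhwang} with a smaller sum, a contradiction. \qed
\end{proof}

\begin{definition}
Let $C=[0,W]\times[0,H]$ be a cell. A \textbf{comb} rooted on the left side of $C$ consists of a root $(0,y)$, of $a$ teeth on the top side and $b$ teeth on the bottom side with $a+b\ge1$, and possibly of an exit $(W,y')$. All these are vertices of $\Gamma(P)$ other than nodes. Let $x^*$ be the largest abscissa of a tooth. The comb must be of one of three kinds:
\begin{itemize}
\item \textbf{straight}: it has an exit, and $y'=y$;
\item \textbf{blind}: it has no exit;
\item \textbf{stepped}: it has an exit with $y'\ne y$, and it has a tooth of abscissa $x^*$ on the top side if $y'>y$, or on the bottom side if $y'<y$.
\end{itemize}
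Combs rooted on the other sides are defined by symmetry.
\end{definition}

To draw a comb, take a horizontal segment from the root to abscissa $x^*$ and join the teeth to it vertically. If there is an exit, add the segment from $(x^*,y')$ to it. Put $\ell=x^*$ for a blind comb and $\ell=W$ otherwise. The drawing is connected and has length
\begin{equation}\label{eqlen}
\ell+a(H-y)+by=\ell+(a+b)\frac H2+(a-b)\Bigl(\frac H2-y\Bigr).
\end{equation}

A sweep cannot evaluate combs directly, for two reasons. First, the last term of \eqref{eqlen} multiplies quantities found on different sides. Second, a stepped comb compares the left side with the right side, and also the top side with the bottom side, whereas only one opposite pair is scanned together. Storing the relevant positions would lead to $n^{O(k)}$ states.

\subsection{States and transitions.}

We resolve the first difficulty by counting teeth modulo $6$. A comb is \textbf{admissible} if $a-b\equiv\delta\pmod 6$ for some $\delta\in\{-1,0,1\}$. Its \textbf{price} is then
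\begin{equation}\label{eqprice}
\ell+(a+b)\frac H2+\delta\Bigl(\frac H2-y\Bigr).
\end{equation}

\begin{lemma}\label{lemprice}
The root, teeth and exit of an admissible comb can be connected by a network whose length is at most the price of the comb.
\end{lemma}
\begin{proof}
If $a-b=\delta$, use the drawing. Otherwise $|a-b|\ge5$, say $a\ge b+5$. The price is then at least $\ell+bH+5H/2-H/2=\ell+(b+2)H$. Take the top side up to abscissa $\ell$, and join to it vertically the $b$ bottom teeth, the root, and the exit if there is one. This costs at most $\ell+(b+2)H$. \qed
\end{proof}

We resolve the second difficulty by naming one coordinate of each stepped comb. Follow an axis-parallel ray from the interior of $C$ to the $m$-th side that it meets. The first and the last terminal in the relative interior of that side are \textbf{pins of rank $m$} for $C$. A cell has at most eight pins of each rank. A stepped comb rooted on the left is \textbf{pinned} if we have specified either a pin above or below $C$ with abscissa $x^*$, or a pin to the left or right of $C$ with ordinate $y'$.

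A comb rooted on the left \textbf{couples} the left and right sides if it is straight, or if it is stepped with $x^*$ pinned. It couples the top and bottom sides if it is blind, or if it is stepped with $y'$ pinned. The other root sides are again symmetric.

\begin{definition}
A \textbf{plan} consists of an orientation $\sigma$, a set of edges of $G_\sigma$, and at most two admissible combs in each cell, subject to the following conditions.
\begin{enumerate}
\item Every stepped comb is pinned.
\item The combs of a horizontal cell couple its left and right sides, and those of a vertical cell couple its top and bottom sides.
\item Add for each comb a new vertex, its \textbf{hub}, adjacent to its root, teeth and exit. Together with the chosen edges, this gives a connected graph containing $P$.
\end{enumerate}
The price of the plan is the length of its edges plus the prices of its combs.
\end{definition}

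By Lemma~\ref{lemprice}, every plan yields a Steiner tree no longer than its price. The next lemma gives the converse. It also shows that the pins along a staircase take only $O(k)$ bits in total, although a single pin may need $\log k$ bits.

\begin{lemma}\label{lemplan}
There is an absolute constant $c$ such that some plan has price at most the length of $T$ and satisfies, for every staircase $\pi$,
\begin{equation}\label{eqlight}
\sum\bigl(1+\lfloor\log_2m\rfloor\bigr)\le ck .
\end{equation}
The sum is over the stepped combs in the cells touching $\pi$, and $m$ is the rank of the pin of the comb.
\end{lemma}
\begin{proof}
\emph{Pieces.} A piece in a cell $C$ is the closure of a connected component of $T\cap\operatorname{int}C$. It lies in one full component, since no terminal is interior to $C$. Every spine, leg and tail has a terminal at one end. Hence a piece containing part of a spine is a chord or the drawing of a comb, and $|a-b|\le1$ because the legs alternate. Any other piece is a chord, or consists of part of a last leg and the beginning of its tail. The latter is a straight comb with one tooth. All these combs are admissible, and their prices equal their lengths.

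We make two replacements, neither of which increases the length. A blind comb with one tooth is replaced by the path from its root to its tooth through the adjacent corner of $C$. A stepped comb with one tooth is replaced by the straight comb with root $(0,y')$ and the same tooth and exit, together with the rail segment from $(0,y)$ to $(0,y')$. Every remaining blind or stepped comb has teeth on two opposite sides.

\emph{Orientation.} Each remaining chord or comb comes from a piece that joins two opposite sides. For a straight or blind comb, the piece joins the sides that the comb couples. For a stepped comb, it touches all four sides. Distinct pieces of $C$ are disjoint, so one cannot join left to right while another joins top to bottom.

Consequently, a stepped comb is the only chord or comb of its cell, and we may orient that cell according to the pin chosen below. In any other cell, all chords and combs agree with one orientation. Suppose it is horizontal. Their pieces are then ordered from bottom to top, and the piece of a comb also touches the top or the bottom side. It must be the highest or the lowest, so there are at most two combs.

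\emph{Pins.} A stepped comb contains the first point $s=(x^*,y')$ of a tail. The terminal $t$ has the abscissa of $s$, so it is on no vertical rail and must be on a horizontal one. Likewise $r$ is on a vertical rail. The segments $st$ and $sr$ both reach the boundary of $C$. By Lemma~\ref{lemempty}, the terminals $t$ and $r$ are therefore pins for $C$. Choose the one of smaller rank $m$. Each of $st$ and $sr$ then meets at least $m$ rails. This completes the plan.

\emph{Counting.} We claim that a block of $q\times q$ cells contains at most four stepped combs of rank at least $q$. Otherwise two of them, with points $s$ and $s'$, have their rectangles in the same quadrant, say the upper right one. The two segments of each reach the top and right boundaries of the block. If $s'$ is strictly above and to the right of $s$, or conversely, Lemma~\ref{lemempty} is contradicted. If not, the coordinatewise maximum of $s$ and $s'$ lies on a segment of each. This point is interior to a cell, but distinct full components meet only at terminals. The claim follows.

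Ranks are at most $k+3$. For $q\le k+3$, the cells touching a staircase are covered by $O(k/q)$ blocks of size $q\times q$. They therefore contain $O(k/q)$ combs of rank at least $q$. Summing over $q=1,2,4,\dots$ gives \eqref{eqlight}. \qed
\end{proof}

We use the fronts and moves of Section~\ref{secmoves}. A cell is \textbf{open} from the start of the first move that scans one of its sides to the end of the last such move. Leaving connectivity aside for the moment, a state contains the following data.
\begin{enumerate}
\item For each frontier vertex, whether it is used. Terminals must be used.
\item For each open cell, a record chosen when the cell is opened. It gives the orientation and, for each comb, the root side, the kind, the residues of $a$ and $b$ modulo $6$, and whether $a$ and $b$ vanish. For a stepped comb it also gives the sign of $y'-y$ and the pin.
\item A constant number of working bits for each comb of an open cell.
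\end{enumerate}
Records must respect admissibility and conditions 1 and 2 of a plan, and a cell may be absorbed only by a move of its recorded orientation. We keep only the states whose pins satisfy $\sum(1+\lfloor\log_2m\rfloor)\le2ck$.

A transition takes zero or one copy of the current edge; an edge can be taken only if both its ends are used. At a used vertex inside a side, the transition also chooses which hubs of the two adjacent cells are joined to that vertex.

\begin{lemma}\label{lemcheck}
The transitions can verify that the neighbors of each hub form a comb that agrees with its record, and they can charge its price.
\end{lemma}
\begin{proof}
Take a comb rooted on the left. The number of roots or exits on a side, and the residue and vanishing of the number of teeth, are checked while that side is scanned. Two tasks remain: comparing $y$ with $y'$, for straight and stepped combs, and locating the last tooth, for blind and stepped combs.

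The two sides that the comb couples are scanned together, so the task concerning them needs only a constant number of bits. This settles straight and blind combs. For a stepped comb, the pin splits the other task into conditions on single sides. If $y'$ is pinned, we check that the exit is at height $y'$ and, separately, that the root is on the recorded side of this height. If $x^*$ is pinned, we check that neither side has a tooth beyond $x^*$ and that the recorded side has one at $x^*$.

For the price, we charge $H/2$ at each tooth and $\delta(H/2-y)$ at the root. We charge $\ell$ at the exit, or at the last tooth if the comb is blind. \qed
\end{proof}

\subsection{Algorithm.}

Connectivity is handled by the rank based approach, in the following form. A \textbf{program of width $w$} is an acyclic digraph of states with a source and a sink. Each state has a set of at most $w$ active vertices. A fixed vertex $p_0$ is always active, and it is the only active vertex at the source and at the sink. Each arc has a cost and performs $w^{O(1)}$ operations of three kinds: create an active vertex, join two active vertices by an edge, or make a vertex inactive. A path from the source to the sink thus builds a graph.

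\begin{lemma}[from \cite{BCKN}]\label{lemrank}
In a program of width $w$ with $N$ arcs, a cheapest path that builds a connected graph can be found in time $2^{O(w)}N$.
\end{lemma}
\begin{proof}
For each state, consider the partial paths that reach it and in whose graph every component has an active vertex. Each gives a partition of the active set $U$, weighted by its cost. Costs can be made nonnegative by a potential on the states. A subfamily \emph{represents} this family if, for each partition $q$ of $U$, it has the same least weight among the partitions that connect $U$ together with $q$.

The family of a state arises from those of its predecessors by the operations insert, glue, project, shift and union of \cite{BCKN}. These preserve representation \cite[Lemma 3.6]{BCKN}. Any family $\mathcal A$ can be reduced to a representing subfamily of size at most $2^{|U|}$ in time $|\mathcal A|2^{O(|U|)}$ \cite[Theorem 3.7]{BCKN}. Process the states in topological order and reduce at each of them. \qed
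\end{proof}

Our program has one state for each front, each position in a move from it, and each choice of the data listed above. The active vertices are a fixed terminal $p_0$, the used frontier vertices, and the hubs of the open cells. The algorithm applies Lemma~\ref{lemrank} and replaces the combs of the resulting plan by the networks of Lemma~\ref{lemprice}.

\subsection{Complexity.}

\begin{theorem}\label{thrst}
RST on $n$ points of the plane covered by $k$ axis-parallel lines can be solved in time $2^{O(k)}n+O(n\log n)$.
\end{theorem}
\begin{proof}
By Lemma~\ref{lemcheck}, a path that builds a connected graph describes a plan, and its cost is the price of that plan. By Lemma~\ref{lemprice}, it yields a Steiner tree of no greater length.

Conversely, take the plan of Lemma~\ref{lemplan} and the sweep of Lemma~\ref{lemsweep} for its orientation. A cell that is open during a move touches the staircase before the move or the staircase after it. By \eqref{eqlight}, the bound $2ck$ on the pins is never exceeded, so the plan is a path of the program. The output is therefore optimal.

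There are $O(k)$ open cells at any time, so the width is $O(k)$. A rank $m$ has a self-delimiting code of $2\lfloor\log_2m\rfloor+1$ bits, so the data of a state take $O(k)$ bits. The program thus has $2^{O(k)}n$ arcs, and Lemma~\ref{lemrank} gives the bound. \qed
\end{proof}

\section{The rank based technique and higher dimensions}
\label{secdim}

Without the planar exchange of Lemma~\ref{lemorient}, the rank based technique still solves RTSP, with a quadratic exponent. We prove this and then show that the exponent cannot be improved in dimension three under ETH. Table~\ref{tab} summarizes the bounds.

\begin{table}[h]
\centering
\begin{tabular}{|l|c|c|}
\hline
 & $k$ lines parallel to one axis & $k$ axis-parallel lines\\
\hline
RTSP in the plane & $O(nk7^k)$ \cite{CC} & $O(28^kn)$\\
RST in the plane & $O(nk5^k)$ \cite{CC} & $2^{O(k)}n$\\
RTSP in fixed dimension $d\ge3$ & $2^{O(k)}n$ & $2^{O(k^2)}n$\\
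\hline
\end{tabular}
\vspace{0.1cm}
\caption{Running times after sorting.}
\label{tab}
\end{table}

\subsection{Upper bound.}

\begin{theorem}\label{thup}
For fixed $d$, RTSP on $n$ points of $\mathbb R^d$ covered by $k$ axis-parallel lines can be solved in time $2^{O(k^2)}n+O(n\log n)$. If the lines are parallel, the exponent is $O(k)$.
\end{theorem}
\begin{proof}
A cover is found by branching on the $d$ lines through an uncovered terminal. Assign each terminal to one line of the cover. Suppose that lines $\ell$ and $\ell'$ have different directions $i$ and $j$. Let $b\in\ell$ have the $i$-th coordinate of $\ell'$, and let $b'\in\ell'$ have the $j$-th coordinate of $\ell$. For all $p\in\ell$ and $q\in\ell'$,
\[
\|p-q\|_1=\|p-b\|_1+\|b-b'\|_1+\|b'-q\|_1 .
\]
Call the edge $bb'$ a bridge. For each direction, list the values of that coordinate at the terminals and bridge ends. Put a vertex at each listed value on every line of that direction. Join consecutive vertices of a line, and join vertices with the same value on parallel lines. Together with the bridges, this graph preserves all distances between terminals.

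Keep the at most $k^2$ bridge ends on the frontier throughout, and sweep the directions one after another. Each sweep needs $O(k)$ further frontier vertices. Let a state record whether each frontier degree is zero, even or odd, and check the degree conditions of a tour subgraph as vertices leave. Lemma~\ref{lemrank} gives the bound. If the lines are parallel, there are no bridges. \qed
\end{proof}

\subsection{Lower bound.}

We proceed in three steps.
\begin{enumerate}
\item We reduce satisfiability to choosing a value for each row and each column of a small array (Lemma~\ref{lemarray}).
\item We encode these values as positions of long straight wires in a closed walk that must traverse a prescribed set of edges (Lemmas~\ref{lemtube} and~\ref{lemwalk}).
\item We replace the prescribed edges by terminals (Lemma~\ref{lemdense}).
\end{enumerate}

An \textbf{array instance} consists of an integer $g$, an even integer $m$, and subsets $A_{ij},B_{ij}$ of $[m]=\{1,\dots,m\}$ for $i,j\in[g]$. We require $A_{ij}=B_{ij}=[m]$ whenever $i=1$ or $j=1$. A solution is a choice of $u_1,\dots,u_g,v_1,\dots,v_g\in[m]$ such that, for all $i$ and $j$, we have $u_i\in A_{ij}$ or $v_j\in B_{ij}$. The grouping in the next proof is of a standard kind; see for instance \cite{CFG}.

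\begin{lemma}\label{lemarray}
Consider a formula with $N$ variables in which every clause has at most three variables and every variable is in at most three clauses. In time $2^{O(\sqrt N)}$ one can construct an array instance with $g=O(\sqrt N)$ and $m=2^{O(\sqrt N)}$ that has a solution if and only if the formula is satisfiable.
\end{lemma}
\begin{proof}
Color the variables greedily with seven colors so that the variables of each clause have distinct colors. Split the color classes into $O(\sqrt N)$ groups of size at most $\lceil\sqrt N\rceil$. Say that two clauses conflict if they meet a common group. A clause conflicts with $O(\sqrt N)$ others, so greedy coloring divides the clauses into $O(\sqrt N)$ conflict-free groups. A clause group contains at most one occurrence of a literal from each variable group. In particular it has $O(\sqrt N)$ clauses. Add empty groups so that there are $g$ groups of each kind and the first of each kind is empty.

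Let $u_i$ encode an assignment to variable group $i$, and let $v_j$ encode the selection of one literal in every clause of clause group $j$. Repeat encodings so that all ranges equal $[m]$. If clause group $j$ contains a literal from variable group $i$, let $A_{ij}$ consist of the assignments making it true, and $B_{ij}$ of the selections that omit it. Otherwise let both sets be $[m]$. The conditions say exactly that all selected literals are true. \qed
\end{proof}

\paragraph{The construction.}
We build a set $Q$ of unit edges of the grid $\mathbb Z^3$. Put
\[
e=10g,\qquad D=(2m+1)e,\qquad \lambda=2000g^2m,\qquad L=20\lambda,\qquad X=(g+1)L .
\]
In local coordinates, the \textbf{gadget} of row $i$ has four parts.
\begin{description}
\item[Ends.] For each $x\in\{0,X\}$, take the point $o_0=(x,-1,-1)$. For $1\le s\le2m$, take $o_s=(x,es,0)$ if $s$ is even and $o_s=(x,es,-2)$ if $s$ is odd. Include the segments $o_so_{s+2}$ with $s\equiv1,2\pmod4$.
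\item[Frame.] Include the path through $(0,-1,-1)$, $(0,6\lambda,-1)$, $(X,6\lambda,-1)$, $(X,-1,-1)$. It joins the two copies of $o_0$.
\item[Relays.] For each odd multiple $x$ of $\lambda$ in $[0,X]$, include the boundary of the rectangle $[x,x+1]\times[0,D]\times\{0\}$. There are $X/(2\lambda)$ relays.
\item[Stations.] For $j\in[g]$, include the path in the plane $z=0$ through
\[
(jL-6\lambda,-6\lambda),\quad(jL,-6\lambda),\quad(jL,6\lambda),\quad(jL+6\lambda,6\lambda).
\]
Its two endpoints are its \textbf{tips}. Then, for each $u\in[m]\setminus A_{ij}$, lift the part with $|y-2eu|\le2j$ to the plane $z=1$. This leaves a vertical gap of length one, called a \textbf{jump}, at both ends of the lifted part. The jumps are not in $Q$.
\end{description}
Place the gadget of row $i$ by the map $(x,y,z)\mapsto(x,iL+y,z)$. The gadget of column $j$ is built in the same way, its $i$-th station encoding $B_{ij}$. Place it by $(x,y,z)\mapsto(jL+y,x,6\lambda-z)$. The tips of station $i$ of column $j$ are then directly above the tips of station $j$ of row $i$, at distance $6\lambda$. Let $Q$ be the union of the $2g$ gadgets.

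Each row uses five lines parallel to the $x$-axis, and all rows share the same $O(g)$ lines parallel to the $y$-axis. The columns are symmetric. So $Q$ lies on $O(g)$ lines of two directions, in eight horizontal planes.

A closed walk traversing $Q$ corresponds to a \textbf{completion}: a multiset $J$ of unit edges such that $Q+J$ is connected and has even degrees. The odd vertices of $J$ are those of $Q$, namely the points $o_s$, the ends of the jumps, and the tips. For a gadget $G$ with $n_G\le2gm$ jumps, put
\[
\beta_G=X+2m(e+2)+n_G .
\]
For $0\le u\le m$, a \textbf{$u$-pattern} in $G$ consists of the following edges:
\begin{itemize}
\item the straight \textbf{wire} between the two copies of $o_{2u}$;
\item at each end, shortest paths that pair the other points $o_s$ consecutively;
\item the jumps.
\end{itemize}
Consecutive points $o_s$ are at distance $e+2$, so a pattern has $\beta_G$ edges. In row $i$, the wire meets station $j$ if and only if $u\in A_{ij}$. In particular, it meets no station when $u=0$.

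The \textbf{tube} of $G$ is the open box $(-3\lambda,X+3\lambda)\times(-3\lambda,3\lambda)^2$ in local coordinates. We say that a unit edge is in an open box if its relative interior is.

\begin{lemma}\label{lemtube}
Every completion has at least $\beta_G$ edges in the tube of $G$. If it has exactly $\beta_G$, these edges form a pattern.
\end{lemma}
\begin{proof}
Let $J'$ consist of the edges of the completion in the tube, and assume $|J'|\le\beta_G$. A \emph{site} is a box $[x,x+1]\times[-1,D]\times[-2,1]$, where $x\in[0,X]$ is a multiple of $L$ or an odd multiple of $\lambda$. There are $\nu\le23g$ sites. They contain all relays and all odd vertices in the tube. Only the two end sites contain an odd number of odd vertices. Contract each site to a vertex, and consider the components of $J'$ that contain a site. Such a component \emph{escapes} if it reaches the boundary of the tube.

\emph{No component escapes.} Let $K$ be a component with $q$ relay sites. Let $S$ be the length of the interval of abscissae in $[0,X]$ covered by its edges and sites. Then $S\ge2\lambda(q-1)$. Each unit subinterval, except at most $\nu$ occupied by sites, is the projection of an edge of $K$. There are three cases.
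\begin{itemize}
\item Suppose that $K$ escapes. A path to the boundary has, after its last site, at least $3\lambda-D$ edges that are perpendicular to the $x$-axis or lie outside $0\le x\le X$. Hence $|K|\ge2\lambda q+\lambda-D-\nu$.
\item Suppose that $K$ does not escape and contains an end site. By parity it contains both, so $|K|\ge X-\nu\ge2\lambda q-\nu$.
\item Otherwise all degrees in $K$ are even. Every cut is then even, so $|K|\ge2(S-\nu)$. If $q\ge2$, then $S\ge\lambda q$. If $q=1$, the connectivity of $Q+J$ forces $K$ to meet a part of $Q$ other than a relay. Inside the tube, these parts have abscissae divisible by $L$, so again $S\ge\lambda q$. For every $q\ge0$ we get $|K|\ge2\lambda q-2\nu$.
\end{itemize}
There are at most $\nu$ components and $X/(2\lambda)$ relays. If some component escaped, summing would give $|J'|\ge X+\lambda-D-2\nu^2>\beta_G$, by the choice of $\lambda$.

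\emph{The pairing.} Since no component escapes, $J'$ contains edge-disjoint paths that pair the odd vertices of the tube. Each gap between consecutive planes $x=jL$, $0\le j\le g+1$, separates an odd number of pairs. If a gap separated three pairs, then $|J'|\ge X+2L>\beta_G$. Hence the differences of abscissae sum to $X$, and exactly one point at each end is paired outside its plane. Call these two points exposed.

Give weight $0$ to the exposed points, weight $(e+2)/2$ to the other points $o_s$, and weight $1/2$ to each end of a jump. The weights sum to $\beta_G-X$. The jumps have ordinates $2eu\pm2j$, which differ by at least $2$ from one another and from the ordinates of the points $o_s$. So for every pair, $|\Delta y|+|\Delta z|$ is at least the sum of the two weights. Equality holds only for consecutive points at one end, for the two ends of a jump, and for two exposed copies of the same $o_s$.

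It follows that $|J'|=\beta_G$, that all pairs are of these kinds, that the paths are shortest, and that $J'$ has no other edges. The exposed index is even, since the remaining indices are paired consecutively. Thus $J'$ is a pattern. \qed
\end{proof}

\begin{lemma}\label{lemwalk}
The array instance has a solution if and only if $Q$ has a completion with at most $\beta=\sum_G\beta_G+12\lambda g^2$ edges.
\end{lemma}
\begin{proof}
Given a solution, take a $u_i$-pattern in row $i$, a $v_j$-pattern in column $j$, and the $2g^2$ vertical segments between corresponding tips. This uses $\beta$ edges and makes all degrees even.

Each path between consecutive points $o_s$ meets the frame, and each segment $o_so_{s+2}$ has an end on such a path. The wire starts on one of these segments and meets every relay. Station $j$ of row $i$ and station $i$ of column $j$, with their jumps and two vertical segments, form a cycle $C_{ij}$. This cycle meets the wire of row $i$ or that of column $j$. It meets both when $i=1$ or $j=1$. Hence the whole multigraph is connected.

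Conversely, let $|J|\le\beta$. Around each of the $4g^2$ tips, take the open cube of $l_\infty$-radius $3\lambda$. The cubes and the tubes are pairwise disjoint. A tip is the only odd vertex in its cube, so $J$ has a path from the tip to the boundary of the cube, with at least $3\lambda$ edges. Together with Lemma~\ref{lemtube}, this accounts for all $\beta$ edges. Therefore $J$ consists of a pattern in each tube and a straight segment from each tip to the center of a face of its cube.

By parity, two of these segments must end at that face center. Only the cubes of corresponding tips share a face, so the segments join corresponding tips and form the cycles $C_{ij}$. The cycle $C_{ij}$ can meet the rest of $Q+J$ only at the wire of row $i$ or the wire of column $j$. Connectivity therefore gives $u_i\in A_{ij}$ or $v_j\in B_{ij}$, where $u_i$ and $v_j$ are the values of the patterns. Any value $0$ can be replaced arbitrarily. \qed
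\end{proof}

\begin{lemma}\label{lemdense}
Let $Q$ be a nonempty set of unit edges of $\mathbb Z^3$, and let $\Lambda\ge|Q|$ be an integer. Divide each edge of $Q$ into $M=1000\Lambda^4$ equal parts, and let $P$ be the set of their endpoints. Then $P$ has a rectilinear tour of length at most $\Lambda$ if and only if some closed walk of the grid of length at most $\Lambda$ traverses $Q$.
\end{lemma}
\begin{proof}
Such a walk visits $P$. Conversely, draw a tour as an axis-parallel closed curve $\gamma$ of length at most $\Lambda$. Choose $\theta\in(0,1)^3$ uniformly. The planes $x_i\in\theta_i+\mathbb Z$ cut space into unit cubes, each containing one lattice point. Almost surely, the sequence of cubes visited by $\gamma$ defines a closed walk of the grid. Its expected length is the length of $\gamma$.

Put $\eta=1/(40\Lambda)$. Consider an edge of $Q$, say from the origin to $(1,0,0)$. Call $\xi\in(0,1)$ \emph{missed} if $\gamma$ avoids the square $\{\xi\}\times[-\eta,\eta]^2$. If $\theta_1$ is not missed and $\theta\in(\eta,1-\eta)^3$, the walk almost surely uses the edge.

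Suppose that $\mu$ of the $M$ parts contain a missed value, and choose one value in each. Two consecutive squares bound a box that contains a terminal. The curve must leave this box without meeting the two squares, so it has length at least $\eta$ inside. Hence $(\mu-1)\eta\le\Lambda$, and the missed values have measure at most $41\Lambda^2/M$.

The probability that the walk omits an edge of $Q$ is thus at most
\[
6\eta+41\Lambda^3/M<1/(\Lambda+1).
\]
If every walk traversing $Q$ had length at least $\Lambda+1$, the expected length would exceed $\Lambda$. \qed
\end{proof}

\begin{theorem}\label{thlow}
Unless ETH fails, no algorithm solves RTSP on $n$ points of $\mathbb R^3$ covered by $k$ axis-parallel lines in time $2^{o(k^2)}n^{O(1)}$. This holds even if the lines are given, have only two directions, and lie in eight parallel planes.
\end{theorem}
\begin{proof}
By the sparsification lemma \cite{IPZ} and the usual splitting of variables, ETH excludes time $2^{o(N)}$ for the formulas of Lemma~\ref{lemarray}. Apply Lemmas~\ref{lemarray}, \ref{lemwalk} and~\ref{lemdense} with $\Lambda=|Q|+\beta$, and scale by $M$ to obtain integer coordinates. The construction takes time polynomial in $g$ and $m$. It gives $n=2^{O(\sqrt N)}$ terminals on $k=O(\sqrt N)$ lines. An algorithm as in the statement would therefore decide the formula in time $2^{o(N)}$. \qed
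\end{proof}

\section{Concluding remarks}
\label{conc}

In the plane, RTSP and RST remain single-exponential in the number of covering lines when horizontal and vertical lines are mixed. For RTSP in dimension three, under ETH, mixing two directions raises the exponent from linear to quadratic.

We have not implemented the algorithms or optimized their constants, and the constant in the exponent of Theorem~\ref{thrst} is large. It would be useful to bring the bases closer to the values $7$ and $5$ of \cite{CC}. We also leave open whether RST is fixed-parameter tractable in $k$ in dimension three, where Hwang's theorem is not available.

\end{document}
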